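\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\title{\Large\bf ON THE NUMBER OF RANDOM FILTERS THAT DETERMINE\\ A TEXTURE IN ONE LAYER CNNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one layer convolutional neural network (CNN) with random filters generates textures by matching the Gram matrix of its feature maps. Mongia, Kumar, Erraqabi and Bengio proved that with a ReLU, and with probability tending to one as the number $N$ of filters grows, the only exact matches of a signal with no vanishing Fourier coefficient are its circular shifts. Their argument can require a number of filters exponential in the signal length $n$. We ask how many filters are really needed. Under the same hypothesis we show that $O(\sqrt{n/\theta}+(\log n)/\theta)$ filters suffice, where $\theta$ is the relative distance from the signal to its nearest shift. For well separated signals with a spread spectrum, including typical white noise, we find the exact threshold: with high probability the match is unique up to shifts if and only if $N(N+1)/2>n$. These results hold for images as well as for one-dimensional signals. We also prove uniqueness for almost every color image when the filters are small, as they are in practice.

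\medskip
\noindent Key Words - Texture Generation, CNN, Random Weights, Identifiability
\end{abstract}

\section{Introduction}

Gatys et al.\ \cite{gatys} introduced a way of synthesizing textures in which an image is adjusted until the Gram matrices of its CNN features agree with those of a sample. Ustyuzhaninov et al.\ \cite{usty} then found in experiments that a single layer of random filters already works well, although its outputs vary less. Mongia et al.\ \cite{mongia} gave a theoretical account of this loss of variety. Without a nonlinearity the Gram matrix sees only Fourier magnitudes, and the phases remain free. With a ReLU, their Theorem 4 says that a signal whose circulant matrix is invertible is determined up to a shift, with probability tending to one as the number of filters tends to infinity.

Their proof waits for $n^2$ filters that each fire at exactly one of the $n$ positions. For a unit impulse, a random filter does this with probability $n2^{-n}$, so the wait is of order $n2^n$ filters. On the other hand, the Gram matrix of $N$ filters has $N(N+1)/2$ free entries, which outnumber the unknowns once $N$ is about $\sqrt{2n}$. Where between these two scales does the texture model stop generating and start copying?

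We show that for typical signals it does so exactly when the entries outnumber the unknowns. In section 3 we develop two tools for counting the constraints in a Gram matrix. In section 4 we prove the main result, Theorem 5. It gives a square root bound for every signal covered by \cite{mongia}, and the exact threshold $N(N+1)/2>n$ for well separated signals with a spread spectrum. The filters there are as long as the signal, as in \cite{mongia}. In section 5 we treat small filters and color images, where a number of filters close to $\sqrt n$ still suffices for typical inputs.

\section{Preliminaries}

Positions form a finite abelian group $\Gamma$ of order $n\ge3$. Thus $\Gamma=\Z_n$ for one-dimensional signals and $\Gamma=\Z_{n_1}\times\Z_{n_2}$ for images. For $x\in\R^\Gamma$ let $C(x)$ be the matrix with entries $x(g-h)$. Then $C(x)w=x*w$ is circular convolution, and $C(x*y)=C(x)C(y)$. The matrix $C(x)$ is invertible exactly when the Fourier transform $\hat x$ has no zeros. The shifts of $x$ are the signals $\delta_k*x$, where $\delta_k$ is the unit impulse at $k$.

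Let $\RR(s)=\max(s,0)$, applied entrywise. Filters $w_1,\dots,w_N\in\R^\Gamma$ give responses $u_i=w_i*x$ and the Gram matrix
\begin{equation}\label{gram}
G^x_{ij}=\sum_{g\in\Gamma}\RR(u_i(g))\,\RR(u_j(g)).
\end{equation}
We write $m=N(N+1)/2$ for the number of pairs $i\le j$. Textures are generated by minimizing the energy $\|G^x-G^y\|_F$ over $y$. Every shift of $x$ has energy zero. We say that \emph{$x$ is determined} if no other $y$ has energy zero. Adding filters preserves this property.

The active sets of $x$ are
\[
S_i=\{g:u_i(g)>0\},\qquad S_{ij}=S_i\cap S_j .
\]
Those of a competitor $y$ are written $T_i$ and $T_{ij}$. For $S\subset\Gamma$, let $D_S$ be the diagonal matrix with diagonal $\one_S$. For $k\ne0$ put
\[
\alpha_S(k)=\frac{|S\setminus(S+k)|}{n},\qquad \alpha_{ij}(k)=\alpha_{S_{ij}}(k).
\]
This measures how far $S$ is from having period $k$. Our bounds depend on the signal through
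\[
\theta=\min_{k\ne0}\frac{\|x-\delta_k*x\|}{\|x\|},\qquad
\rho=\frac{\|C(x)\|_F^2}{\|C(x)\|^2}=\frac{\sum_\xi|\hat x(\xi)|^2}{\max_\xi|\hat x(\xi)|^2}.
\]
If $C(x)$ is invertible then $0<\theta\le2$ and $1\le\rho\le n$. Unmarked norms are Euclidean or operator norms. The letters $c,c_0,\kappa$ denote positive absolute constants.

A finite list of real numbers is \emph{generic} if it is algebraically independent over $\Q$. A random vector with a density is almost surely generic. We write $\trdeg(K'/K)$ for the transcendence degree of a field extension.

\section{Theory for Counting Gram Constraints}

Suppose $C(x)$ is invertible. Any competitor can be written as $y=z*x$, and its responses are $Zu_i$ with $Z=C(z)$. The equation $G^y=G^x$ becomes
\begin{equation}\label{system}
u_i^\top M_{ij}u_j=0\quad(i\le j),\qquad M_{ij}=D_{S_{ij}}-Z^\top D_{T_{ij}}Z .
\end{equation}
We will compare the number of constraints that \eqref{system} puts on the responses with the number of free parameters in $z$. There are two obstacles. The $m$ equations share only $N$ vectors, and the matrices $M_{ij}$ can have small rank or vanish. Theorem 1 handles the first. Theorem 2 handles the second, by showing that small rank forces $z$ to have few parameters.

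\begin{theorem}
Let $K\subset\R$ be a field. For $1\le i\le j\le N$ let $M_{ij}$ be a symmetric $n\times n$ matrix over $K$ of rank $r_{ij}$. Suppose $u_1,\dots,u_N\in\R^n$ satisfy $u_i^\top M_{ij}u_j=0$ for all $i\le j$, and put $d=nN-\trdeg(K(u_1,\dots,u_N)/K)$. Then
\begin{equation}\label{count}
2d\ \ge\ \sum_{i\le j}\min\Big(1,\frac{r_{ij}}{N+1}\Big).
\end{equation}
If every $r_{ij}\ge3N$, then $d\ge m$.
\end{theorem}

\begin{proof}
Let $K_0=K$, $K_j=K_{j-1}(u_j)$ and $d_j=n-\trdeg(K_j/K_{j-1})$, so that $d=\sum_jd_j$. If $u_j$ lies in a subspace of codimension $e$ defined over $K_{j-1}$, then $d_j\ge e$. If $u_j$ is also a zero of a quadratic form over $K_{j-1}$ that is not identically zero on that subspace, then $d_j\ge e+1$.

For $i\le j$ let $V_{ij}$ be the span of the vectors $M_{lj}u_l$ with $l<i$. It is defined over $K_{i-1}$. Call a pair $(i,j)$ with $i<j$ \emph{new} if $M_{ij}u_i\notin V_{ij}$. Call $(j,j)$ new if the quadratic form of $M_{jj}$ is not identically zero on $V_{jj}^\perp$. All other pairs are \emph{old}. Let $\nu_j\le N$ be the number of new pairs with second index $j$. The dimension of $V_{jj}$ is the number of new pairs $(i,j)$ with $i<j$, and $u_j\in V_{jj}^\perp$. Hence $\nu_j\le d_j$.

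We claim that every old pair satisfies
\begin{equation}\label{old}
r_{ij}\le d_i+\nu_j .
\end{equation}
If $i<j$, then $u_i$ lies in $\{v:M_{ij}v\in V_{ij}\}$. This subspace is defined over $K_{i-1}$ and has codimension at least $r_{ij}-\dim V_{ij}\ge r_{ij}-\nu_j$, which gives \eqref{old}. If $i=j$, the form of $M_{jj}$ vanishes on a subspace of codimension $\nu_j$, so $r_{jj}\le2\nu_j\le d_j+\nu_j$.

The new pairs contribute at most $\sum_j\nu_j\le d$ to the sum in \eqref{count}. By \eqref{old} the old pairs contribute at most $(N+1)^{-1}\sum_{i\le j}(d_i+d_j)=d$. This proves \eqref{count}.

Now let every $r_{ij}\ge3N$, and let $o_i\le N$ be the number of old pairs with first index $i$. If $o_i>0$ then \eqref{old} gives $d_i\ge2N\ge\nu_i+o_i$. If $o_i=0$ then $d_i\ge\nu_i+o_i$ as well. Summing over $i$ gives $d\ge m$.
\end{proof}

The next bound does not involve the set $T$. This matters because we have no control over the active sets of a competitor.

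\begin{theorem}
Let $z\in\R^\Gamma$, $Z=C(z)$ and $t=\trdeg(\Q(z)/\Q)$. There is a probability vector $\beta$ on $\Gamma\setminus\{0\}$, depending only on $z$, such that for all $S,T\subset\Gamma$,
\[
\rank(D_S-Z^\top D_TZ)\ \ge\ \frac t4\sum_{k\ne0}\beta_k\,\alpha_S(k).
\]
\end{theorem}

\begin{proof}
We may assume $t\ge1$. A derivation $\partial:\Q(z)\to\R$ can be prescribed freely on a transcendence basis and is determined by those values. So the vectors $\partial z$ form a $t$-dimensional subspace of $\R^\Gamma$. Its preimage $\mathcal A$ under $Z$ has dimension $s\ge t$. Fix an orthonormal basis $a_1,\dots,a_s$ of $\mathcal A$.

Let $M=D_S-Z^\top D_TZ$ have rank $r$, and let $P$ be the orthogonal projection onto $(\ker M)^\perp$. For $a\in\R^\Gamma$ define the symmetric matrix
\[
B(a)=C(a)^\top D_S+D_SC(a).
\]
Take $a\in\mathcal A$ and a derivation with $\partial z=z*a$, so that $\partial Z=ZC(a)$. Let $b,b'\in\ker M$ have entries in $\Q(z)$. Apply $\partial$ to $b^\top Mb'=0$. The terms containing $\partial b$ or $\partial b'$ vanish because $Mb=Mb'=0$. Since $Z^\top D_TZ$ agrees with $D_S$ on $\ker M$, what remains is
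\[
0=b^\top\big(C(a)^\top Z^\top D_TZ+Z^\top D_TZ\,C(a)\big)b'=b^\top B(a)b'.
\]
Such vectors span $\ker M$, so $(I-P)B(a)(I-P)=0$. It follows that
\[
\|B(a)\|_F^2=\|B(a)P\|_F^2+\|PB(a)(I-P)\|_F^2\le2\|B(a)P\|_F^2\qquad(a\in\mathcal A).
\]
The quadratic form $a\mapsto\|B(a)P\|_F^2$ is nonnegative, so its trace on $\mathcal A$ is at most its trace on $\R^\Gamma$. Since $\|B(\delta_k)\|\le2$ and $\|P\|_F^2=r$,
\begin{equation}\label{upper}
\sum_{l=1}^s\|B(a_l)\|_F^2\le2\sum_{k\in\Gamma}\|B(\delta_k)P\|_F^2\le8nr .
\end{equation}

For a lower bound, note that $B(a)_{gg}=2a(0)$ for $g\in S$, and that $B(a)_{gh}=B(a)_{hg}=a(g-h)$ for $g\in S$, $h\notin S$. There are $n\alpha_S(k)$ pairs of the latter kind with $g-h=k$. Fix any $k_0\ne0$. As $|S|\ge n\alpha_S(k_0)$,
\begin{equation}\label{lower}
\|B(a)\|_F^2\ge2n\Big(\alpha_S(k_0)\,a(0)^2+\sum_{k\ne0}\alpha_S(k)\,a(k)^2\Big).
\end{equation}
Let $\beta$ be the probability vector $k\mapsto s^{-1}\sum_la_l(k)^2$, with its mass at $0$ moved to $k_0$. Summing \eqref{lower} over the basis and using \eqref{upper} gives $2ns\sum_k\beta_k\alpha_S(k)\le8nr$.
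\end{proof}

\section{Unique Solutions in the ReLU Case with Few Random Filters}

We first give a condition for uniqueness in terms of the active sets of $x$. Put
\[
\alpha_{\rm av}=\min_{k\ne0}\frac1m\sum_{i\le j}\alpha_{ij}(k),\qquad
\alpha_{\min}=\min_{k\ne0}\ \min_{i\le j}\alpha_{ij}(k).
\]

\begin{theorem}
Suppose $C(x)$ is invertible and $(u_1,\dots,u_N)$ is generic. Then $x$ is determined under either of the following conditions:
\begin{enumerate}
\item[(a)] $m\alpha_{\rm av}>2n$ and $N\alpha_{\rm av}>16$;
\item[(b)] $m>n$ and $N\alpha_{\min}>48$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G^y=G^x$ and $y=z*x$. Put $K=\Q(z)$ and $t=\trdeg(K/\Q)\le n$. Apply Theorem 1 to \eqref{system}. Since the responses are generic, they have transcendence degree at least $nN-t$ over $K$. Thus
\begin{equation}\label{dt}
d\le t .
\end{equation}
By Theorem 2, $r_{ij}\ge t\gamma_{ij}/4$, where $\gamma_{ij}=\sum_k\beta_k\alpha_{ij}(k)$. We have $\alpha_{\min}\le\gamma_{ij}\le1$. Because the same $\beta$ serves every pair, also $\sum_{i\le j}\gamma_{ij}\ge m\alpha_{\rm av}$.

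Suppose $t\ge1$. Under (a), inequality \eqref{count} gives
\[
2d\ge\sum_{i\le j}\gamma_{ij}\min\Big(1,\frac{t}{4(N+1)}\Big)
\ge\min\Big(m\alpha_{\rm av},\frac{N\alpha_{\rm av}t}{8}\Big)>2t .
\]
Under (b), every rank is at least $r=t\alpha_{\min}/4$. If $r\ge3N$, then $d\ge m>n\ge t$. If $r<3N$, then \eqref{count} gives
\[
2d\ge\frac{mr}{3(N+1)}=\frac{N\alpha_{\min}t}{24}>2t .
\]
Each case contradicts \eqref{dt}. Hence $t=d=0$, and \eqref{count} shows that every $M_{ij}$ is zero.

Comparing ranks in $D_{S_{ij}}=Z^\top D_{T_{ij}}Z$ gives $|S_{ij}|\le|T_{ij}|$. Comparing diagonals gives
\begin{equation}\label{diag}
\one_{S_{ij}}(g)=\sum_{h\in T_{ij}}z(h-g)^2 .
\end{equation}
If $z(p)\ne0$, then \eqref{diag} shows $T_{ij}-p\subset S_{ij}$, and so $T_{ij}=S_{ij}+p$ for all pairs. Two distinct such positions $p,p'$ would give every $S_{ij}$ the period $p-p'$. This is impossible because $\alpha_{\rm av}>0$. For the same reason some $S_i$ is nonempty, so \eqref{diag} forces $z=\pm\delta_p$. If $z=-\delta_p$, then $T_i=\{g:u_i(g)<0\}+p$, which contradicts $T_i=S_i+p\ne\emptyset$. So $y=\delta_p*x$.
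\end{proof}

Next we show that the condition $m>n$ cannot be relaxed, even to $m=n$.

\begin{theorem}
Suppose $C(x)$ is invertible and $(u_1,\dots,u_N)$ is generic. If $m<n$, the signals of energy zero contain a manifold of dimension at least $n-m$ through $x$. If $m=n$ and the sums $\sum_gu_i(g)$ do not all have the same sign, then $x$ is not determined.
\end{theorem}

\begin{proof}
Let $\Phi(z)=(G^{z*x}_{ij})_{i\le j}\in\R^m$. Write $U=(u_1,\dots,u_N)$ and $z*U=(z*u_1,\dots,z*u_N)$. No entry of $U$ is zero, so near $\delta_0$ we have $\Phi(z)=Q(z*U)$ with the polynomial map $Q(v_1,\dots,v_N)=(v_i^\top D_{S_{ij}}v_j)_{i\le j}$. Let $J(V)$ be the matrix of $a\mapsto dQ_V(a*V)$. Its entries are integer polynomials in $V$, so its rank is maximal at the generic point $U$ and constant nearby. For $z$ near $\delta_0$, the matrix $C(z)$ is invertible and $d\Phi_z\,C(z)=J(z*U)$. So $\Phi$ has constant rank near $\delta_0$. By the constant rank theorem its fiber through $\delta_0$ is locally a manifold of dimension $n-\rank J(U)\ge n-m$.

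Now let $m=n$, let the sums take both signs, and suppose $x$ is determined. By the previous paragraph $\Phi$ is a local diffeomorphism at $\delta_0$. If $\Phi(z)=0$, then $z*u_i\le0$ entrywise for all $i$. Summing over positions and using both signs gives $\sum_gz(g)=0$. Then $z*u_1$ is nonpositive with sum zero, so it vanishes. Since $u_1$ is generic, $C(u_1)$ is invertible and $z=0$. As $\Phi$ is continuous and positively homogeneous of degree two, it is therefore proper.

Let $\Sigma$ be the set of signals fixed by some nonzero shift. It is a finite union of subspaces of dimension at most $\lfloor n/2\rfloor\le n-2$. So $\Phi(\Sigma)$ is a closed semialgebraic set of dimension at most $n-2$, and its complement $O\subset\R^n$ is open and connected. Shifts act freely on $\Phi^{-1}(O)$, and $\Phi$ induces a proper continuous map of $n$-manifolds $\Phi^{-1}(O)/\Gamma\to O$.

Such a map has a degree modulo two \cite{epstein}. It equals the parity of the number of preimages of any point of $O$, provided the map is a local homeomorphism at each preimage. Since $x$ is determined, $\Phi(\delta_0)$ lies in $O$ and has exactly one preimage in the quotient. A point with a negative coordinate lies in $O$ and has none. This is a contradiction.
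\end{proof}

We now draw the filters at random. Let all filter entries be independent, and either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. Scale plays no role, so the second choice is the model of \cite{mongia}. We use two known facts.
\begin{enumerate}
\item[(F1)] The orthogonal projection of a filter onto any plane has density at least $2^{-16}$ on the disc of radius $1/9$ about the origin. This holds for every isotropic log-concave density in the plane \cite[Theorem 5.14]{lv}.
\item[(F2)] If $\varphi$ is an $L$-Lipschitz function of the filter entries, then $\PP(\varphi\le\E\varphi-s)\le\exp(-s^2/(4L^2))$ for $s>0$. This is Gaussian concentration \cite{ledoux}, since the uniform law is a $\sqrt2$-Lipschitz image of the Gaussian law.
\end{enumerate}

\begin{theorem}[Main theorem]
There are absolute constants $c,\kappa>0$ such that the following hold for every $\Gamma$ and every $x$ with $C(x)$ invertible.
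\begin{enumerate}
\item[(i)] If $N\ge\kappa\sqrt{n/\theta}$, then $x$ is determined with probability at least $1-2n\exp(-c\,\theta N)$.
\item[(ii)] If $N(N+1)/2>n$, then $x$ is determined with probability at least $1-2n^2\exp(-c\,\theta^4\rho)$.
\item[(iii)] If $N(N+1)/2<n$, then $x$ is determined with probability zero. If $N(N+1)/2=n$, then $x$ is determined with probability at most $2^{1-N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C(x)$ is invertible, the responses have a joint density and are almost surely generic. The signs of the sums $\sum_gu_i(g)$ are independent and uniform. So (iii) follows from Theorem 4.

For the other parts normalize $\|x\|=1$. Put $\eta=\theta/120$ and $\chi(s)=\min(1,\RR(s)/\eta)$. For $k\ne0$ and $i\le j$ let
\[
\varphi_{ij}(k)=\frac1n\sum_g\chi\big(\min\{u_i(g),\,-u_i(g-k),\,u_j(g)\}\big).
\]
A nonzero term has $g\in S_{ij}$ and $g-k\notin S_{ij}$, so $\varphi_{ij}(k)\le\alpha_{ij}(k)$. We claim that
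\begin{equation}\label{mean}
\E\varphi_{ij}(k)\ge c_0\theta .
\end{equation}
Write $u_i(g)=\langle w_i,a\rangle$ and $u_i(g-k)=\langle w_i,b\rangle$, where $a,b$ are rows of $C(x)$. They are linearly independent unit vectors at an angle $\omega\ge\|a-b\|\ge\theta$. In their plane, the vectors $v$ with $\langle v,a\rangle>0>\langle v,b\rangle$ form a sector of angle $\omega$. The part of its middle half with $1/18\le\|v\|\le1/9$ has area $\omega/432$. There both $\langle v,a\rangle$ and $-\langle v,b\rangle$ are at least $\sin(\omega/4)/18\ge\omega/(36\pi)\ge\eta$. So (F1) proves \eqref{mean} for $i=j$. For $i\ne j$ we also need the independent event $u_j(g)\ge\eta$. Its probability is bounded below by (F1), since $\eta\le1/60$.

\emph{Proof of (i).} Fix $k\ne0$. Divide the pairs $i\le j$ into classes according to $i+j$ modulo $N$. Each index occurs in exactly one pair of each class. So a class has at least $N/2$ pairs, and its variables $\alpha_{ij}(k)\in[0,1]$ are independent. Call a class bad if their average is below $c_0\theta/2$. By \eqref{mean} and the Chernoff bound, this has probability at most $\exp(-c_0\theta N/16)$. By Markov's inequality, the probability that more than half of all pairs lie in bad classes is at most twice that. A union bound over $k$ gives
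\[
\PP(\alpha_{\rm av}<c_0\theta/4)\le2n\exp(-c_0\theta N/16).
\]
Take $\kappa^2>16/c_0$ and $c\le c_0/64$. If $\theta N\le64/c_0$, statement (i) is vacuous. Otherwise $\alpha_{\rm av}\ge c_0\theta/4$ implies condition (a) of Theorem 3.

\emph{Proof of (ii).} We may take the least $N$ with $m>n$. Then $m\le n+N\le2n$ and $N\ge\sqrt n$. By the Cauchy--Schwarz inequality, $\varphi_{ij}(k)$ is a Lipschitz function of the filters with constant
\[
\frac{3\|C(x)\|}{\eta\sqrt n}=\frac{3}{\eta\sqrt\rho}.
\]
So \eqref{mean}, (F2) and a union bound over $i,j,k$ give, for small enough $c$,
\[
\PP(\alpha_{\min}<c_0\theta/2)\le2n^2\exp(-c\,\theta^4\rho).
\]
Statement (ii) is vacuous unless $c\,\theta^4\rho\ge1$. In that case $\theta\le2$ and $\rho\le n\le N^2$ give $\theta N\ge1/(2\sqrt c)$, which exceeds $96/c_0$ for small enough $c$. Then $\alpha_{\min}\ge c_0\theta/2$ implies condition (b) of Theorem 3.
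\end{proof}

\begin{corollary}
Consider signals with $C(x)$ invertible, $n\to\infty$ and $\theta^4\rho/\log n\to\infty$. Draw filters one at a time. With probability tending to one, the number of filters at which $x$ first becomes determined is exactly
\[
N_*=\Big\lfloor\frac{\sqrt{8n+1}+1}{2}\Big\rfloor .
\]
The same is true when $x$ is Gaussian white noise independent of the filters.
\end{corollary}

\begin{proof}
The number $N_*$ is the least $N$ with $m>n$. Apply (ii) to $N_*$ and (iii) to $N_*-1$. For white noise, $C(x)$ is almost surely invertible. The standard tail bounds for Gaussian linear and quadratic forms show that, with probability tending to one, $\|x\|^2\ge n/2$, $|\langle x,\delta_k*x\rangle|\le n/4$ for all $k\ne0$, and $\|C(x)\|^2=\max|\hat x|^2=O(n\log n)$. Then $\theta\ge1$ and $\rho\ge cn/\log n$.
\end{proof}

Some dependence on the signal is unavoidable. On $\Z_n$ take $x=\one+\varepsilon\delta_0$ with $\varepsilon>0$, and fix $N$. As $\varepsilon\to0$, with probability tending to one each response has constant sign. The network is then linear near $x$, so a small rotation of one Fourier phase leaves the Gram matrix unchanged.

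\section{Unique Solutions with Small Filters}

The filters used in \cite{usty} are much smaller than the image and act on three colors. So let $x:\Gamma\to\R^q$ have $q$ channels. Let the window $\Lambda\subset\Gamma$ contain $0$ and generate $\Gamma$. For an image, any rectangle of size at least $2\times2$ containing the origin will do. The patch at $g$ is
\[
p_g(x)=(x(g-a))_{a\in\Lambda}\in\R^f,\qquad f=q|\Lambda| .
\]
Filters now lie in $\R^f$, and the responses are $u_i(g)=\langle w_i,p_g(x)\rangle$. We keep \eqref{gram} and the notation for active sets. The responses need not be generic any more, and we use genericity of the image in their place. Call a set $I$ of filter indices \emph{spanning} if the vectors $\one_{S_{ij}}$ with $i,j\in I$ span $\R^\Gamma$.

\begin{theorem}
Suppose $(x,w_1,\dots,w_N)$ is generic and there are $2q$ disjoint spanning sets. Then $x$ is determined.
\end{theorem}

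\begin{proof}
Let $G^y=G^x$. We first show that $y$ is generic and algebraic over $\Q(x)$. Let $W'$ list the entries of the filters in $q$ of the spanning sets, and $W''$ those in the other $q$. With the sets $S_{ij}$ held fixed, the Gram entries among the filters of $W'$ are integer polynomials in $(x,W')$. In these polynomials, replace each filter of the $s$-th set by the coordinate vector that reads channel $s$ at offset $0$. The entries for that set become $\sum_{g\in S_{ij}}x_s(g)^2$. By the spanning property, the Jacobian in $x$ then has rank $qn$ at the all-ones image. So it also has rank $qn$ at the generic point.

By the Jacobian criterion, these Gram entries generate a field of transcendence degree $qn$ over $\Q(W')$. This field is contained in both $\Q(W',x)$ and $\Q(W',y)$. Since $y$ has $qn$ entries, $y$ is generic and is algebraic over $\Q(W',x)$. Likewise it is algebraic over $\Q(W'',x)$. Suppose an entry $\xi$ of $y$ were transcendental over $\Q(x)$. Then $W'$ and $W''$ would each be algebraically dependent over $\Q(x,\xi)$, and
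\[
\trdeg\big(\Q(x,\xi,W',W'')/\Q(x)\big)\le1+(|W'|-1)+(|W''|-1),
\]
contrary to genericity. So $y$ is algebraic over $\Q(x)$.

The filter entries are therefore algebraically independent over $\Q(x,y)$. Comparing their coefficients in $G^x_{ij}=G^y_{ij}$ gives
\begin{equation}\label{patches}
\sum_{g\in S_{ij}}p_g(x)p_g(x)^\top=\sum_{h\in T_{ij}}p_h(y)p_h(y)^\top .
\end{equation}
Fix $g$. Since $\delta_g$ is a rational combination of the $\one_{S_{ij}}$, there are rational numbers $R_h$, not all zero, with
\[
p_g(x)p_g(x)^\top=\sum_hR_h\,p_h(y)p_h(y)^\top .
\]
The left side has rank one. Take $a\in\Lambda\setminus\{0\}$. The vanishing of a $2\times2$ minor says that
\[
\Big(\sum_hR_hv(h)^2\Big)\Big(\sum_hR_hv(h-a)^2\Big)=\Big(\sum_hR_hv(h)v(h-a)\Big)^2
\]
when $v$ is the first channel $y_1$. As $y$ is generic, this holds for every $v\in\R^\Gamma$. Taking $v=\delta_h$ gives $R_hR_{h+a}=0$ for all $h$. If $R_hR_l\ne0$ with $h\ne l$, then $R_{h+a}=R_{l-a}=0$, and $v=\delta_h+\delta_{l-a}$ gives $R_hR_l=0$, a contradiction. So exactly one $R_h$ is nonzero.

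Thus $p_g(x)=\mu_g\,p_{\pi(g)}(y)$ for some position $\pi(g)$ and some nonzero algebraic number $\mu_g$. For $a\in\Lambda$, reading $x(g-a)$ from the patches at $g$ and at $g-a$ gives
\[
\mu_g\,y(\pi(g)-a)=\mu_{g-a}\,y(\pi(g-a)).
\]
Genericity of $y$ forces $\pi(g-a)=\pi(g)-a$ and $\mu_{g-a}=\mu_g$. Since $\Lambda$ generates $\Gamma$, we have $x=\mu y$ after replacing $y$ by a shift. Choose $i$ with $S_i\ne\emptyset$. By \eqref{patches}, $\mu^2\sum_{g\in S_i}y_1(g)^2=\sum_{g\in T_i}y_1(g)^2$, so $T_i=S_i$ and $\mu^2=1$. If $\mu=-1$, these two sets would be disjoint. Hence $\mu=1$.
\end{proof}

\begin{theorem}
Let $x$ be generic, and let the filters be independent with a common density on $\R^f$. Let $\lambda$ be the least eigenvalue of the matrix $H_{gh}=\PP(g,h\in S_1)$, and let $0<\varepsilon<1$. If $\lambda>0$ and
\[
N\ge4q\,\lceil4\sqrt n/\lambda\rceil\,\lceil\log_2(2qn/\varepsilon)\rceil ,
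\]
then $x$ is determined with probability at least $1-\varepsilon$. For standard Gaussian filters,
\[
\lambda\ge\frac{c\,\sigma}{\sqrt{\log n}},\qquad\text{where}\quad \sigma=\min_{g\ne h}\sin\angle\big(p_g(x),p_h(x)\big)>0 .
\]
Conversely, if $m<qn$ then almost surely $x$ is not determined.
\end{theorem}

\begin{proof}
Almost surely $(x,w_1,\dots,w_N)$ is generic. Near $x$ the map $y\mapsto G^y$ is then polynomial and of constant rank at most $m$. The converse follows as in Theorem 4.

Let $b=\lceil4\sqrt n/\lambda\rceil$ and $L=\lceil\log_2(2qn/\varepsilon)\rceil$. By Theorem 6 it is enough to show that $2bL$ filters fail to be spanning with probability at most $\varepsilon/(2q)$. Put $\phi_i=\one_{S_i}$ and $\psi_i=H^{-1}\phi_i$. Then $\E\psi_i\phi_i^\top=I$ and $\E\psi_i\psi_i^\top=H^{-1}$. For disjoint blocks $I_1,I_2$ of $b$ filters each, let
\[
A=\frac1{b^2}\sum_{i\in I_1,\ j\in I_2}(\psi_i\circ\psi_j)(\phi_i\circ\phi_j)^\top ,
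\]
where $\circ$ is the entrywise product.

Fix $v\in\R^\Gamma$ and $h\in\Gamma$. The entry $(v^\top A)_h$ is the average of the variables $Y_{ij}=\langle v,\psi_i\circ\psi_j\rangle\,\phi_i(h)\phi_j(h)$. We have $\E[Y_{ij}\mid w_i]=v(h)\psi_i(h)\phi_i(h)$, which has mean $v(h)$ and second moment at most $v(h)^2/\lambda$. The same holds on conditioning on $w_j$. Since $H^{-1}\circ H^{-1}$ is a principal submatrix of $H^{-1}\otimes H^{-1}$,
\[
\E Y_{ij}^2\le v^\top(H^{-1}\circ H^{-1})v\le\|v\|^2/\lambda^2 .
\]
Terms with no common index are independent. Terms with exactly one common index have covariance equal to the variance of the conditional mean above. So $(v^\top A)_h$ has variance at most $\|v\|^2/(b\lambda)^2+2v(h)^2/(b\lambda)$. Summing over $h$,
\[
\E\|v^\top(I-A)\|^2\le\Big(\frac{n}{(b\lambda)^2}+\frac2{b\lambda}\Big)\|v\|^2\le\frac12\|v\|^2 .
\]
Form $L$ independent copies of $A$ and put $\Pi=(I-A_1)\cdots(I-A_L)$. Iterating the last bound row by row gives $\E\|\Pi\|_F^2\le n2^{-L}\le\varepsilon/(2q)$. A nonzero vector orthogonal to all $\one_{S_{ij}}=\phi_i\circ\phi_j$ is fixed by $\Pi$, which forces $\|\Pi\|_F\ge1$. Markov's inequality now gives the required bound.

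Finally let the filters be Gaussian. Distinct patches of a generic image are not proportional, so $\sigma>0$. Let $P$ be the Gram matrix of the normalized patches. The bivariate Gaussian orthant formula gives $H_{gh}=\frac14+\frac1{2\pi}\arcsin P_{gh}$. Here $\arcsin s=\sum_{l\ge0}e_ls^{2l+1}$ with $e_l\ge c(l+1)^{-3/2}$. Every entrywise power of $P$ is positive semidefinite. For $l\ge\log(2n)/\sigma^2$, the off-diagonal entries of the $(2l+1)$-th power have modulus at most $\exp(-l\sigma^2)\le1/(2n)$, so its least eigenvalue is at least $1/2$. Summing over these $l$ gives the bound on $\lambda$.
\end{proof}

\begin{corollary}
Fix $q$ and $\varepsilon$, let $f\ge6$, and let $x$ be Gaussian white noise. With probability at least $1-\varepsilon-2/n$, the image $x$ is determined by $O(n^{1/2+19/f}\log^{3/2}n)$ independent Gaussian filters.
\end{corollary}

\begin{proof}
Fix $g\ne h$. Each of the $f$ patch coordinates reads one entry of $x$ for $p_g$ and a different one for $p_h$, and it shares an entry with at most two other coordinates. So on some $\lceil f/3\rceil$ coordinates the two patches are independent standard Gaussian vectors. The distance from $p_g$ to the line spanned by $p_h$ is therefore at least a chi variable with $\ell=\lceil f/3\rceil-1\ge f/6$ degrees of freedom. This is below $s\sqrt\ell$ with probability at most $(2s)^\ell$. Take $s=n^{-18/f}/2$ and a union bound over $g,h$. Also, all patches have norm at most $\sqrt f+2\sqrt{\log n}$ except with probability $1/n$. Hence, with probability at least $1-2/n$,
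\[
\sigma\ge c\,n^{-18/f}\big(1+(\log n)/f\big)^{-1/2}\ge c\,n^{-19/f},
\]
and Theorem 7 applies.
\end{proof}

For filters of size $11\times11\times3$ this bound is $O(n^{0.56})$. For $f\ge\log n$ it is $O(\sqrt n\log^{3/2}n)$, which is optimal up to the logarithmic factor.

\section{Connections to Previous Work}

The closest result is Theorem 4 of Mongia et al.\ \cite{mongia}, and we know of no later improvement of it. Theorem 5(i) contains it under the same hypotheses. Mallat et al.\ \cite{mallat} and Brochard et al.\ \cite{brochard} study reconstruction and synthesis from correlations of rectified wavelet coefficients. Amir and Weiss \cite{weiss} relate infinitely wide random CNNs to distances between patch distributions. Dirksen et al.\ \cite{dirksen} use random convolutional layers to separate finite data sets up to translation, whereas we must exclude a continuum of competitors.

Proving uniqueness by counting dimensions is a well established idea. Gesmundo et al.\ \cite{gesmundo} identify a point of an $n$-dimensional variety from $n+1$ generic linear measurements. Cahill et al.\ \cite{cahill} and Dym and Gortler \cite{dym} separate all group orbits at once with about $2n$ random invariants. Amir et al.\ \cite{amir} extend this to sums of analytic neurons on multisets, and show that it fails for piecewise linear neurons. These theorems spend a fresh random parameter on each measurement, which here would mean of order $n$ filters. Alberti et al.\ \cite{alberti} obtain several constraints from each independent experiment, given a uniform lower bound on a rank. In our problem the measurements couple the filters in pairs and the rank depends on the competitor. Theorem 2, which bounds the competitor's freedom by that rank, is the main new step.

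Several of our techniques have precedents. The second assertion of Theorem 1 is an analogue, for varying and degenerate forms, of dimension counts for orthogonal representations of graphs \cite{conca,casabella}. Field-theoretic arguments that pass from finitely many solutions to one by adding generic experiments appear in \cite{ovch}. The repeated error reduction in Theorem 7 follows the golfing scheme of Gross \cite{gross}. The eigenvalue bound there is the known argument by entrywise powers \cite{oymak,panigrahi}, included for completeness.

\section{Discussion}

For well separated signals with a spread spectrum, a one layer ReLU network with full length random filters admits exact matches other than shifts precisely as long as its Gram matrix has no more free entries than the signal has samples. The transition is at about $\sqrt{2n}$ filters. For any signal covered by \cite{mongia}, the order $\sqrt n$ is correct as long as $\theta$ stays bounded below. Small filters do not prevent uniqueness either.

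Some questions remain open. A signal with a dominant Fourier coefficient, such as an image with a large mean, has small $\rho$. It is covered by Theorem 5(i), but we do not obtain its exact threshold. For small filters we treat almost every image rather than every image, and we do not know whether the threshold is again $N(N+1)/2>qn$. Finally, our results concern exact zeros of the energy in one layer. They do not describe approximate matches, the local minima reached by gradient descent, or deeper networks.

\end{document}
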